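# Zeroth-Order Training with ML-labeled Data via Tuned Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered training reduces the variance of a stochastic gradient by adding a weighted, mean-zero correction computed from machine learning (ML) labels. When gradients are available, the weight can vary across coordinates or layers, or be a matrix. We ask what such weights cost when only function values are available. With the shared Gaussian perturbation of Sfyraki and Wang (2026), no weight improves on a scalar by more than a fraction $O(1/d)$ in dimension $d$. Applying the weight to the perturbation removes this barrier, but the weight must then be learned without seeing any gradient. We show that every $m$-dimensional linear family of weights can be learned with $\widetilde O(m)$ function evaluations. The resulting gradient-free method nearly attains the variance reduction of the best weight in the family, at essentially the same expected number of evaluations per step. We prove matching lower bounds, up to logarithms, for every family closed under transposition. The method queries each minibatch in two adaptive rounds, and we show that one round can require $\Omega(m^2)$ evaluations.

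## 1 Introduction

Zeroth-order methods train a model from loss values alone (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017), and have been used to fine-tune large language models (Malladi et al., 2023). Their gradient estimates are noisy: a Gaussian perturbation multiplies the second moment of a stochastic gradient by $d+2$. Reducing the underlying variance is therefore especially valuable.

ML labels offer one way to do so. Consider the problem

$$\min_{w\in\mathbb R^d}\ \mathfrak L(w):=\mathbb E[\ell(w;x,y)],$$

with access to labeled examples, unlabeled examples, and a fixed labeler $f$. Building on prediction-powered inference (Angelopoulos et al., 2023a,b), Shoham et al. (2025) use the gradient estimate $\mathbf g+\lambda\mathbf d$. Here $\mathbf g$ is a minibatch gradient with true labels, and $\mathbf d$ is a mean-zero difference of two minibatch gradients with ML labels. Sfyraki and Wang (2026) tune either one weight $\lambda$ or one weight per coordinate. They extend both schemes to zeroth order by sharing a single perturbation among all the losses, and propose layer-wise tuning as future work.

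In their zeroth-order experiments, scalar and vector tuning perform almost identically, and the mean of the tuned vector follows the tuned scalar. Their guarantee for vector tuning also has a larger overhead, which becomes negligible only after about $d^2$ steps. This suggests a question: *Can function values deliver the variance reduction of a richer family of weights, and how many of them does the tuning take?*

We answer this question for an arbitrary linear space $\mathcal M$ of $d\times d$ weight matrices. Scalar, layer-wise, coordinatewise, block-diagonal and full matrix tuning are all special cases.

We first identify the obstruction. Under a shared perturbation, a matrix $\Lambda$ is essentially never better than the scalar $\operatorname{tr}(\Lambda)/d$ (Theorem 1). The remedy is to perturb the true-label loss along $\zeta$ and the ML-label losses along $\Lambda^\top\zeta$.

The main difficulty is then to learn $\Lambda$. This is a regression problem in which both the input and the response are hidden vectors that change at every step. The direct approach takes $O(m^2)$ function evaluations, where $m=\dim\mathcal M$. We give a method that takes $\widetilde O(m)$ for every family (Theorem 2). For vector tuning, it replaces the variance of the best scalar by that of the best vector, and it shortens the tuning period from order $d^2$ to $\widetilde O(d)$ steps.

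We then show that the dimension is the right measure of difficulty for each individual family. Estimating the cross-moments that drive tuning to accuracy $\epsilon$ takes $\widetilde\Theta(m/\epsilon^2)$ evaluations for every $\mathcal M$ (Theorem 3). Tuning itself takes $\Omega(m)$ evaluations whenever $\mathcal M$ is closed under transposition (Theorem 4). Finally, methods that choose all perturbations for a minibatch in advance can need $\Omega(m^2)$ evaluations (Theorem 5).

The closest earlier guarantee we know is that of Hazan and Koren (2012) for regression with limited observations. In our terms, it gives a cost linear in $m$ for one family, the matrices supported on a fixed row. Appendix A discusses other related work and the origins of our tools.

## 2 Zeroth-Order Optimization with Tuned Perturbations

**Notations.** We assume $d\ge2$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log d$. A *family* is a linear subspace $\mathcal M\subseteq\mathbb R^{d\times d}$ of dimension $m\ge1$, and $\mathcal M_B:=\{\Lambda\in\mathcal M:\|\Lambda\|_{\rm op}\le B\}$.

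Step $t$ draws $n$ fresh labeled examples and $N$ fresh unlabeled examples with the same feature distribution. They define

$$F_t(w):=\frac1n\sum_{i=1}^n\ell(w;x_i,y_i),\qquad D_t(w):=\frac1N\sum_{j=1}^N\ell(w;\tilde x_j,f(\tilde x_j))-\frac1n\sum_{i=1}^n\ell(w;x_i,f(x_i)).$$

Put $\mathbf g_t:=\nabla F_t(w_t)$, $\mathbf d_t:=\nabla D_t(w_t)$, and

$$\phi_t(\Lambda):=\|\mathbf g_t+\Lambda\mathbf d_t\|^2 .$$

Writing $\mathbb E_{t-1}$ for expectation given the past, we have $\mathbb E_{t-1}\mathbf g_t=\nabla\mathfrak L(w_t)$ and $\mathbb E_{t-1}\mathbf d_t=0$.

A *probe* of $\mathbf g_t$ along $u\ne0$ is the finite difference

$$\partial F_t[u]:=\frac{\|u\|}{\mu}\Big(F_t\big(w_t+\mu u/\|u\|\big)-F_t(w_t)\Big),$$

and $\partial F_t[0]:=0$. Probes $\partial D_t[u]$ of $\mathbf d_t$ are defined likewise. Once the values at $w_t$ are known, each probe costs one evaluation of $F_t$ or $D_t$. An *exact* probe returns $\langle\mathbf g_t,u\rangle$ or $\langle\mathbf d_t,u\rangle$.

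### 2.1 Our Methods

**Where to put the weight.** Let $\zeta\sim\mathcal N(0,I_d)$. With two exact probes, a matrix weight can be used in two ways:

$$\textbf{(Shared perturbation)}\qquad S_\Lambda:=\langle\mathbf g,\zeta\rangle\zeta+\langle\mathbf d,\zeta\rangle\Lambda\zeta,$$

$$\textbf{(Tuned perturbation)}\qquad Q_\Lambda:=\big(\langle\mathbf g,\zeta\rangle+\langle\mathbf d,\Lambda^\top\zeta\rangle\big)\zeta .$$

For diagonal $\Lambda$, the first is the estimator of Sfyraki and Wang (2026) in the limit $\mu\to0$. The two agree when $\Lambda$ is a multiple of the identity. We use the second.

**Coordinates for the family.** Lemma 1 in Appendix B provides a basis $A_1,\dots,A_m$ of $\mathcal M$ such that, with $A(\theta):=\sum_i\theta_iA_i$,

$$\sum_iA_i^\top A_i\preceq mI,\qquad \sum_iA_iA_i^\top\preceq mI,\qquad \|\theta\|\le\|A(\theta)\|_{\rm op}\le\sqrt m\,\|\theta\|. \tag{1}$$

For layer-wise or coordinatewise tuning, $A_i$ is $\sqrt m$ times the projection onto the $i$th block. Define

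$$h(r,v):=(r^\top A_iv)_{i\le m},\qquad \|z\|_{\mathcal M}:=\sup\{\langle z,\theta\rangle:\|A(\theta)\|_{\rm op}\le1\},\qquad \omega:=\sqrt{m\log(2d)} .$$

The gradient of $\theta\mapsto\phi_t(A(\theta))$ is $2h(\mathbf g_t+A(\theta)\mathbf d_t,\mathbf d_t)$. Algorithm 1 performs online gradient descent on $\theta$, using Algorithm 2 to estimate $h$.

> **Algorithm 1: Gradient-free training with tuned perturbations**
>
> **Require:** $w_1$, a radius $B\ge1$, a parameter $\delta\in(0,1]$, step sizes $\eta,\alpha$, and a smoothing parameter $\mu$.
>
> Set $\theta_1=0$. For $t=1,\dots,T$:
> 1. Draw the minibatches and set $\Lambda_t=A(\theta_t)$. The residual $r_t:=\mathbf g_t+\Lambda_t\mathbf d_t$ is probed along $u$ by $\partial F_t[u]+\partial D_t[\Lambda_t^\top u]$.
> 2. Draw $\zeta_t\sim\mathcal N(0,I_d)$ and set $Q_t=(\partial F_t[\zeta_t]+\partial D_t[\Lambda_t^\top\zeta_t])\zeta_t$.
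> 3. Obtain $H_t$ by running Algorithm 2 on $(r_t,\mathbf d_t)$.
> 4. Set $w_{t+1}=w_t-\eta Q_t$. Let $\theta_{t+1}$ be the projection of $\theta_t-\alpha H_t$ onto $\{\|\theta\|\le B\}$.

> **Algorithm 2: Estimating $h(r,v)$ in two rounds**
>
> Let $J=\lceil\log_2m\rceil$ and $X_{-1}=0$. For $0\le j\le J$, the estimate $X_j$ is defined as follows, with $k=2^j$.
> 1. *First round.* Probe $r$ along independent $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,I_d)$. From the answers $b_l$, form $\hat r=\frac1k\sum_lb_l\zeta_l$.
> 2. *Second round, if $j<J$.* Draw a $k\times m$ standard Gaussian matrix $\Psi$ with rows $\xi_l$. Probe $v$ along each $A(\xi_l)^\top\hat r$, obtaining $Y\in\mathbb R^k$. Let $X_j$ be the least-norm minimizer of $\|\Psi z-Y\|+\omega\|z\|_{\mathcal M}$.
> 3. *Second round, if $j=J$.* Probe $v$ along each $A_i^\top\hat r$, and let $X_J$ be the vector of answers.
>
> **Output:** Select level $j$ with probability $p_j=\delta2^{-j}/(5(J+1))$. Compute only $X_j$ and $X_{j-1}$, in parallel, and return $H=(X_j-X_{j-1})/p_j$. With the remaining probability, return $H=0$ without probing.

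**Algorithm Design Principle.** The vector $h(r,v)$ has $m$ entries, and reading them separately takes $m$ probes. However, it lies in a ball of radius $\|r\|\|v\|$ for the norm $\|\cdot\|_{\mathcal M}$. In the basis (1), the unit ball of this norm has Gaussian width $O(\omega)$, whatever the family. Hence $k$ random measurements of $h(r,v)$ determine it with squared error $\widetilde O(m/k)\|r\|^2\|v\|^2$.

A measurement of $h(r,v)$ is bilinear in two hidden vectors, so it is not itself a probe. The first round deals with this by replacing $r$ with a known vector $\hat r$. Although $\hat r$ may be far from $r$, the replacement changes $h$ by no more than the recovery error, up to a constant. Finally, randomizing over $k$ removes the bias of the recovery step at a logarithmic cost. For diagonal and layer-wise families, $\|\cdot\|_{\mathcal M}$ is a scaled $\ell_1$ norm, and recovery is a square-root Lasso.

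### 2.2 Theoretical analysis

We first compare the two placements of the weight.

**Theorem 1.** *Fix $\mathbf g,\mathbf d\in\mathbb R^d$ and $\Lambda\in\mathbb R^{d\times d}$, and let $\bar\lambda=\operatorname{tr}(\Lambda)/d$. Then*

$$\mathbb E_\zeta\|S_\Lambda\|^2\ge\Big(1-\frac{3}{2d+4}\Big)\mathbb E_\zeta\|S_{\bar\lambda I}\|^2,\qquad\qquad \mathbb E_\zeta\|Q_\Lambda\|^2=(d+2)\|\mathbf g+\Lambda\mathbf d\|^2 .$$

The inequality holds for each minibatch, so it covers every tuning rule that chooses $\Lambda$ before $\zeta$. Replacing a tuned vector by its mean loses almost nothing, which is consistent with the experiments described in the introduction.

The gap between the two estimators can be arbitrarily large. Let $d$ be even, let $x$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\Lambda_0$ be a diagonal sign matrix with trace zero. Suppose the gradient noise is $x$ under ML labels and $\Lambda_0x$ under true labels. Every scalar weight leaves variance at least $1/n$, so a shared perturbation gains essentially nothing from the ML labels. The weight $\frac N{n+N}\Lambda_0$ leaves variance $1/(n+N)$.

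Our convergence result allows finite-difference errors. Its assumptions are among those of Sfyraki and Wang (2026).

**Assumption 1 (Finite gap).** $\Delta_1:=\mathfrak L(w_1)-\inf\mathfrak L<\infty$.

**Assumption 2 (Smoothness).** Every sample loss, with a true or an ML label, is $\beta$-smooth in $w$.

**Assumption 3 (Bounded gradients).** Every such loss has gradients of norm at most $G$.

Define

$$\bar\Xi_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathfrak L(w_t)\|^2,\qquad \sigma_{\mathcal M}^2:=\min_{\Lambda\in\mathcal M_B}\frac1T\sum_{t=1}^T\mathbb E\|\mathbf g_t-\nabla\mathfrak L(w_t)+\Lambda\mathbf d_t\|^2 .$$

Thus $\sigma^2_{\mathcal M}$ is the *first-order* variance of the best fixed weight along the trajectory. Let $\kappa:=C_1m\log^3(2d)/\delta$, where $C_1\ge1$ is the absolute constant of Lemma 3.

**Theorem 2.** *Under Assumptions 1–3, run Algorithm 1 with any family $\mathcal M$ and with*

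$$\alpha=\frac{\delta}{8G^2\kappa},\qquad \eta\le\frac1{2\beta(d+2)},\qquad \mu\le\frac{G}{12\beta Bd^5T}.$$

*Each step uses at most $2+\delta$ probes in expectation. With $K:=CB^2G^2m\log^3(2d)/\delta^2$,*

$$\sum_{t=1}^T\mathbb E\,\phi_t(\Lambda_t)\le(1+\delta)\min_{\Lambda\in\mathcal M_B}\sum_{t=1}^T\mathbb E\,\phi_t(\Lambda)+K, \tag{2}$$

$$\bar\Xi_T\le\frac{2\Delta_1}{\eta T}+\beta\eta(d+2)\Big((1+\delta)\sigma_{\mathcal M}^2+\frac KT\Big)+\frac{G^2}{3T}. \tag{3}$$

The shared-perturbation method uses two probes per step. With its step size $\eta=1/(4\beta\sqrt{(d+2)T})$, for $T\ge d+2$, the bound (3) becomes

$$\bar\Xi_T\le\sqrt{\frac{d+2}T}\Big(8\beta\Delta_1+\frac{1+\delta}4\sigma_{\mathcal M}^2+\frac K{4T}\Big)+\frac{G^2}{3T}.$$

For vector tuning with fixed $B,G,\delta$, the tuning term is $\widetilde O(d^{3/2}/T^{3/2})$. The corresponding term in Theorem 4 of Sfyraki and Wang (2026) has order $(1+\widetilde D_0)d^{5/2}/T^{3/2}$, up to logarithms in $T$. Here $\widetilde D_0$ bounds the second moment of the largest weight played.

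That constant can be infinite. For linear losses, their second weight is $-\langle\mathbf g_1,\zeta_1\rangle/\langle\mathbf d_1,\zeta_1\rangle$, which has a Cauchy distribution given linearly independent $\mathbf g_1,\mathbf d_1$. Their regularized variant avoids this problem, but remains subject to Theorem 1.

The next corollary shows that the size of the family affects only the lower-order term of the iteration complexity.

**Corollary 1.** *Suppose some $\Lambda\in\mathcal M_B$ satisfies $\mathbb E_{t-1}\|\mathbf g_t-\nabla\mathfrak L(w_t)+\Lambda\mathbf d_t\|^2\le s^2$ for every value of $w_t$. Then a suitable $\eta$ in Theorem 2 gives $\bar\Xi_T\le\epsilon^2$ whenever*

$$T\ge C\Big(\frac{d\beta\Delta_1s^2}{\epsilon^4}+\frac{d\beta\Delta_1+K}{\epsilon^2}\Big).$$

## 3 The Probe Complexity of Tuning

### 3.1 The model

In this section probes are exact. A *procedure* may draw any number of samples, randomize, choose probes adaptively, and revisit old samples. It has *budget* $k$ if it makes at most $k$ probes in expectation on every input.

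A procedure is *one-round* if it chooses all probes of a minibatch before seeing any answer from that minibatch. Its choices may still depend on earlier minibatches.

A *linear instance* has vector labels, loss $\ell(w;x,z)=\langle w,z\rangle$, labeler $f(x)=x$, centered data, and $n=1$. Scalar labels can produce the same losses: store both vectors in the features and let the label select one. On a linear instance finite differences are exact, and the variance

$$\mathcal V(\Lambda):=\mathbb E\|\mathbf g_t+\Lambda\mathbf d_t\|^2$$

does not depend on the iterate.

### 3.2 Theoretical analysis

The basic statistics in tuning are the cross-moments $\mathbb E\langle\mathbf g,\Lambda\mathbf d\rangle$. We begin with the cost of estimating them. Given probe access to i.i.d. pairs $(g,v)$ in $\mathbb R^d\times\mathbb R^d$, a procedure outputs a linear functional $\hat b$ on $\mathcal M$. Call the procedure *$\epsilon$-accurate* if

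$$\mathbb E\sup_{\Lambda\in\mathcal M_1}\big|\hat b(\Lambda)-\mathbb E\langle g,\Lambda v\rangle\big|^2\le\epsilon^2\,\mathbb E\big[\|g\|^2\|v\|^2\big]$$

for every distribution with a finite right side. Let $k^*(\mathcal M,\epsilon)$ be the infimum of the budgets of such procedures.

**Theorem 3.** *For every family $\mathcal M$ and every $\epsilon\in(0,1]$,*

$$\frac{cm}{\epsilon^2\log(2d)}-m\ \le\ k^*(\mathcal M,\epsilon)\ \le\ \frac{Cm\log^3(2d)}{\epsilon^2}.$$

Once $\epsilon$ is below a small multiple of $1/\sqrt{\log(2d)}$, the bounds agree up to logarithms. Beyond its dimension, the structure of the family then has no polynomial effect on the cost.

The next lower bound concerns tuning itself. Its hypothesis holds for scalar, layer-wise, diagonal, block-diagonal and full matrix tuning.

**Theorem 4.** *Let $\mathcal M$ be closed under transposition. There is a distribution over linear instances with $G=1$ and $\min_{\mathcal M_1}\mathcal V\le1/N$ such that every procedure with budget $m/4$, outputting any matrix $\hat\Lambda\in\mathbb R^{d\times d}$, has*

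$$\mathbb E\,\mathcal V(\hat\Lambda)\ge\frac1{256\log(2d)} .$$

Consider a method that uses at most three expected probes per step and chooses $\Lambda_t$ from past observations. Applying Theorem 4 to its first $\lceil m/12\rceil$ weights, with $N$ large, shows that a bound of the form (2) requires $K\ge cm/\log(2d)$ when $B=G=1$.

Finally, the second round of Algorithm 2 is necessary.

**Theorem 5.** *Let $m\ge2$ and $d=m^3$. There are an $m$-dimensional family and a distribution over Gaussian linear instances, each with $\min_{\mathcal M_1}\mathcal V\le1$, such that every one-round procedure with budget $m^2/32$ has*

$$\mathbb E\Big[\mathcal V(\hat\Lambda)-\min_{\mathcal M_1}\mathcal V\Big]\ge\frac1{12800}-\frac1N .$$

*On the same instances, the average weight of Algorithm 1 has expected excess variance at most $2\delta$ with budget $O(m\log^3(2m)/\delta^3)$.*

The exponent two is the correct one for a single round. The estimate $\langle r,\zeta\rangle h(\zeta,v)$ is unbiased for $h(r,v)$, uses $O(m)$ probes chosen in advance, and has second moment at most $3m\|r\|^2\|v\|^2$. Using it in Algorithm 1 reaches any constant accuracy with $O(m^2)$ probes.

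## 4 Discussion and Future Directions

Function values can recover the variance reduction of any linear family of weights, provided that the weight acts on the perturbation. The cost of learning the weight is nearly linear in the number of tuning parameters.

Several questions remain. Our bounds differ by logarithmic factors, and we have not determined the best dependence on $\delta$ in (2). The lower bounds concern tuning and cross-moment estimation, and do not bound the complexity of every possible optimization method. We also count only function evaluations. Algorithm 2 solves a convex program, occasionally uses $O(m)$ probes in one step, and is analyzed with a conservative smoothing parameter. Its practical performance has not been tested.

## Appendix A. More Related Works

**Control variates and zeroth-order adaptivity.** Matrix weights for control variates are classical (Rubinstein and Marcus, 1985). Ryabchenko et al. (2026) build zeroth-order control variates from explicitly given directional hints, whereas our correction is itself hidden. Dbouk et al. (2026) show that the second moments used by zeroth-order Adam carry little coordinatewise information. Theorem 1 is a counterpart of that observation for control variates.

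**Learning from few measurements.** Cesa-Bianchi et al. (2010) and Hazan and Koren (2012) study scalar regression when few attributes of each example are visible. We follow their plan of feeding an estimated gradient to an online learner. Covariance estimation from nonadaptive sketches is studied by Chen et al. (2013) and Azizyan et al. (2015). For diagonal families, Algorithm 2 plays a role similar to $\ell_2$ sampling (Monemizadeh and Woodruff, 2010).

Amsel et al. (2025) consider arbitrary linear families, and also use a sketch from one side to guide queries on the other. They approximate a fixed matrix in Frobenius norm, using inputs chosen by the learner. In our problem the inputs are hidden random vectors, and their unknown covariance determines the error metric.

**Tools.** Lemma 1 is the determinant argument of Kiefer and Wolfowitz (1960) and Lewis (1978), applied to matrices. The recovery program adapts the square-root Lasso (Belloni et al., 2011). Debiasing over random levels follows Rhee and Glynn (2015), and Asi et al. (2021) use it with the same $1/k$ error decay. The derivation of (2) from a second-moment bound follows Cesa-Bianchi et al. (1996).

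## Appendix B. Proofs of the Theoretical Results in Section 2

Write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. We use three known facts.

**(F1) Isserlis's formula.** For $\zeta\sim\mathcal N(0,I)$,
$$\mathbb E[\langle a,\zeta\rangle\langle b,\zeta\rangle\zeta^\top M\zeta]=\langle a,b\rangle\operatorname{tr}M+a^\top(M+M^\top)b .$$

**(F2) Gaussian matrix series** (Tropp, 2012). If $d\times d$ matrices satisfy $\sum A_i^\top A_i\preceq mI$ and $\sum A_iA_i^\top\preceq mI$, and $\xi$ is standard Gaussian, then
$$\mathbb P(\|A(\xi)\|_{\rm op}\ge u)\le2d\,e^{-u^2/(2m)}\qquad(u\ge0).$$
Integrating gives $(\mathbb E\|A(\xi)\|_{\rm op}^4)^{1/4}\le C\omega$.

**(F3) Matrix deviation** (Liaw et al., 2016, Theorem 1.4). Let $\Psi$ be a $k\times m$ standard Gaussian matrix, let $\mathcal K\subset\mathbb R^m$ be bounded, and let $u\ge0$. With probability at least $1-e^{-u^2}$,
$$\sup_{z\in\mathcal K}\big|\|\Psi z\|-\sqrt k\|z\|\big|\le C\Big(\mathbb E\sup_{z\in\mathcal K}\langle\xi,z\rangle+u\sup_{z\in\mathcal K}\|z\|\Big).$$

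**Lemma 1.** *Every family has a basis satisfying (1). Moreover, there are $R,R'\succeq0$ with $\operatorname{tr}R+\operatorname{tr}R'=1$ such that this basis is orthonormal for*

$$\langle M,M'\rangle_{R,R'}:=\operatorname{tr}(MRM'^\top)+\operatorname{tr}(M^\top R'M').$$

*Proof.* Fix any basis and maximize the determinant of its Gram matrix over the compact convex set of admissible pairs $(R,R')$. The maximum is positive, as $R=R'=I/(2d)$ shows. A change of basis multiplies all these determinants by the same positive constant. We may therefore take $A_1,\dots,A_m$ orthonormal at a maximizer.

Let $\widetilde\Gamma$ be the Gram matrix at another admissible pair. The derivative of $\log\det((1-s)I+s\widetilde\Gamma)$ at $s=0$ is nonpositive, so $\operatorname{tr}\widetilde\Gamma\le m$. For a unit vector $u$, the pairs $(uu^\top,0)$ and $(0,uu^\top)$ give $\sum_i\|A_iu\|^2\le m$ and $\sum_i\|A_i^\top u\|^2\le m$.

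Cauchy–Schwarz now gives $\|A(\theta)u\|\le\sqrt m\|\theta\|$. Finally, $\|\theta\|^2=\langle A(\theta),A(\theta)\rangle_{R,R'}\le\|A(\theta)\|_{\rm op}^2$. ∎

By duality, (1) and the identity $\langle h(r,v),\theta\rangle=r^\top A(\theta)v$ imply

$$\|z\|_{\mathcal M}\le\|z\|\le\sqrt m\|z\|_{\mathcal M},\qquad \|h(r,v)\|_{\mathcal M}\le\|r\|\|v\|. \tag{4}$$

In the next two lemmas, $r$ and $v$ are fixed, and every probe along a direction $u$ has error at most $\nu\|u\|$. Put

$$h:=h(r,v),\qquad a:=\|r\|\|v\|,\qquad \rho:=md\nu(\|r\|+\|v\|+\nu).$$

**Lemma 2.** *We have $\|\mathbb EX_J-h\|\le\rho$. For $-1\le j\le J$,*

$$\mathbb E\|X_j-h\|^2\le C\omega^2(a^2+\rho^2)2^{-j}.$$

*Proof.* The case $j=-1$ follows from (4). Let $j\ge0$ and $k=2^j$.

*The first round.* Let $\bar r=\frac1k\sum_l\langle r,\zeta_l\rangle\zeta_l$ and $\bar h=h(\bar r,v)$. The matrix $P=[A_1v,\dots,A_mv]$ satisfies $\|P\|_F^2\le m\|v\|^2$. The vector $\bar h$ is an average of $k$ independent copies of $\langle r,\zeta\rangle P^\top\zeta$, which has mean $h$ and $L^4$ norm at most

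$$\|\langle r,\zeta\rangle\|_{L^8}\|P^\top\zeta\|_{L^8}\le Ca\sqrt m.$$

For i.i.d. centered vectors, expanding the fourth power gives $\mathbb E\|\sum_{l\le k}Z_l\|^4\le3k^2\mathbb E\|Z_1\|^4$. Hence

$$\mathbb E\bar h=h,\qquad \|\bar h-h\|_{L^4}\le Ca\sqrt{m/k}. \tag{5}$$

*Probe errors.* Let $Z=\frac1{kd}\sum_l\|\zeta_l\|^2$, so that $\mathbb EZ=1$ and $\|Z\|_{L^4}\le C$. We have $\|\hat r-\bar r\|\le\nu dZ$ and $\|\hat r\|\le(\|r\|+\nu)dZ$. For any matrix $M$, a probe of $v$ along $M^\top\hat r$ therefore differs from $\bar r^\top Mv$ by at most

$$\|M\|_{\rm op}\big(\|\hat r-\bar r\|\|v\|+\nu\|\hat r\|\big)\le\|M\|_{\rm op}Z\rho/m. \tag{6}$$

*The top level.* Since $\|A_i\|_{\rm op}\le\sqrt m$, (6) gives $\|X_J-\bar h\|\le Z\rho$. Both claims about $X_J$ follow from (5) and $2^J\le2m\le2\omega^2$.

*The lower levels.* Now $k<m$. Write $Y=\Psi h+e$. By (6),

$$e=\Psi(\bar h-h)+e',\qquad |e'_l|\le\|A(\xi_l)\|_{\rm op}Z\rho/m.$$

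The matrix $\Psi$ is independent of $(\bar h,Z)$. Thus (5) and (F2) give

$$\|e\|_{L^4}\le Ca\sqrt m+C\sqrt k\,\omega\rho/m\le C\omega(a+\rho). \tag{7}$$

Let $z=X_j-h$. The recovery objective at $h$ is at most $\|e\|+\omega a$, by (4), and it is no larger at $X_j$. The triangle inequality gives

$$\|\Psi z\|+\omega\|z\|_{\mathcal M}\le2(\|e\|+\omega a).$$

Let $W$ be the supremum in (F3) for the unit ball $\mathcal K$ of $\|\cdot\|_{\mathcal M}$. This ball has Euclidean radius at most $\sqrt m$, and its support function is $\xi\mapsto\|A(\xi)\|_{\rm op}$. So (F2) and (F3) give $\|W\|_{L^4}\le C\omega$. By homogeneity,

$$\sqrt k\|z\|\le\|\Psi z\|+W\|z\|_{\mathcal M}\le2(1+W/\omega)(\|e\|+\omega a).$$

Cauchy–Schwarz and (7) yield $\sqrt k\|z\|_{L^2}\le C\omega(a+\rho)$. ∎

**Lemma 3.** *Algorithm 2 probes each of $r$ and $v$ at most $0.3\delta$ times in expectation. For an absolute constant $C_1\ge1$ and $\kappa=C_1m\log^3(2d)/\delta$,*

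$$\|\mathbb EH-h\|\le\rho,\qquad \mathbb E\|H\|^2\le\kappa(a^2+\rho^2).$$

*Proof.* The probabilities $p_j$ sum to at most $\delta/5$. Selecting level $j$ costs at most $\frac32 2^j$ probes of each vector, and $\sum_j\frac32 2^jp_j=0.3\delta$. Telescoping gives $\mathbb EH=\mathbb EX_J$. By Lemma 2,

$$\mathbb E\|H\|^2=\sum_{j=0}^J\frac{\mathbb E\|X_j-X_{j-1}\|^2}{p_j}\le\frac{C(J+1)^2\omega^2(a^2+\rho^2)}\delta .$$

Since $m\le d^2$, we have $J+1\le C\log(2d)$. ∎

**Proof of Theorem 1.** We have $Q_\Lambda=\langle\mathbf g+\Lambda\mathbf d,\zeta\rangle\zeta$, so the equality follows from (F1).

For the inequality, put $M=\Lambda-\bar\lambda I$ and $r=\mathbf g+\bar\lambda\mathbf d$. Then $\operatorname{tr}M=0$ and $S_\Lambda=\langle r,\zeta\rangle\zeta+\langle\mathbf d,\zeta\rangle M\zeta$. By (F1),

$$\mathbb E\|S_\Lambda\|^2=(d+2)\|r\|^2+\big[2\langle r,M\mathbf d\rangle+2\|M\mathbf d\|^2\big]+\big[2\langle r,M^\top\mathbf d\rangle+\|M\|_F^2\|\mathbf d\|^2\big].$$

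The first bracket is at least $-\|r\|^2/2$. The second is at least $-\|r\|^2$, because $\|M\|_F\|\mathbf d\|\ge\|M^\top\mathbf d\|$. Finally, $\mathbb E\|S_{\bar\lambda I}\|^2=(d+2)\|r\|^2$. ∎

**Proof of Theorem 2.** A probe of $r_t$ costs two probes, so Lemma 3 bounds the expected cost of a step by $2+0.9\delta$.

*Finite differences.* By (1), $\|\Lambda_t\|_{\rm op}\le dB$. Also $\|\mathbf d_t\|\le2G$, so $\|r_t\|\le3GdB$. The functions $F_t$ and $D_t$ are $\beta$-smooth and $2\beta$-smooth. Hence the probes of $r_t$ and $\mathbf d_t$ meet the error bound with

$$\nu:=2\beta\mu dB\le G/(6d^4T).$$

The corresponding $\rho$ is at most $d^3\nu\cdot6GdB\le\bar\rho:=BG^2/T$.

*Tuning.* Fix $\Lambda=A(\theta)\in\mathcal M_B$. By (1), $\|\theta\|\le B$, so

$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\alpha\langle H_t,\theta_t-\theta\rangle+\alpha^2\|H_t\|^2.$$

Convexity gives $\phi_t(\Lambda_t)-\phi_t(\Lambda)\le2\langle h(r_t,\mathbf d_t),\theta_t-\theta\rangle$. We also have

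$$\mathbb E_{t-1}\big[\|r_t\|^2\|\mathbf d_t\|^2\big]\le4G^2\,\mathbb E_{t-1}\phi_t(\Lambda_t). \tag{8}$$

Apply Lemma 3 conditionally on the past and the current minibatches, take expectations, and sum over $t$. Since $4G^2\alpha\kappa=\delta/2$,

$$\Big(1-\frac\delta2\Big)\sum_t\mathbb E\phi_t(\Lambda_t)\le\sum_t\mathbb E\phi_t(\Lambda)+\frac{B^2}\alpha+T(4B\bar\rho+\alpha\kappa\bar\rho^2).$$

Here $B^2/\alpha=8B^2G^2\kappa/\delta$, the last term is at most $5B^2G^2$, and $(1-\delta/2)^{-1}\le1+\delta$. For a large enough constant in $K$, this proves (2) even with $K/2$ in place of $K$, and we also have $2BG^2\le K/2$.

*Descent.* Write $Q_t=(\langle r_t,\zeta_t\rangle+e_t)\zeta_t$ with $|e_t|\le\nu\|\zeta_t\|$. The weight $\Lambda_t$ is determined by the past, so $\|\mathbb E_{t-1}Q_t-\nabla\mathfrak L(w_t)\|\le\nu d$. Moreover,

$$\mathbb E_{\zeta_t}\|Q_t\|^2\le(d+2)\big(\|r_t\|^2+d\nu(2\|r_t\|+\nu)\big)\le(d+2)\big(\phi_t(\Lambda_t)+2\bar\rho\big).$$

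Smoothness and $\|\nabla\mathfrak L\|\le G$ give

$$\mathbb E\mathfrak L(w_{t+1})\le\mathbb E\mathfrak L(w_t)-\eta\,\mathbb E\|\nabla\mathfrak L(w_t)\|^2+\eta G\nu d+\frac{\beta\eta^2}2\mathbb E\|Q_t\|^2 .$$

By conditional unbiasedness of $\mathbf g_t+\Lambda\mathbf d_t$, the minimum in (2) equals $T(\bar\Xi_T+\sigma_{\mathcal M}^2)$. Summing over $t$ therefore yields

$$\eta T\bar\Xi_T\le\Delta_1+\frac{\eta G^2}6+\frac{\beta\eta^2(d+2)}2\Big((1+\delta)T(\bar\Xi_T+\sigma_{\mathcal M}^2)+K\Big).$$

The coefficient of $\bar\Xi_T$ on the right is at most $\eta T/2$. Rearranging proves (3). ∎

**Proof of Corollary 1.** Take $\eta=\min\{1/2,\epsilon^2/(8s^2)\}/(\beta(d+2))$. Since $\sigma^2_{\mathcal M}\le s^2$ and $G^2\le K$, the bound (3) is at most $2\Delta_1/(\eta T)+\epsilon^2/4+K/T$. ∎

## Appendix C. Proofs of the Theoretical Results in Section 3

Take the basis and the pair $(R,R')$ from Lemma 1, and let $\Gamma_{ij}=\operatorname{tr}(A_iRA_j^\top)$. This Gram matrix and its counterpart for $R'$ sum to $I_m$, so one of them has trace at least $m/2$. Replacing every $A_i$ by $A_i^\top$ and exchanging $R$ with $R'$ swaps the two. In Theorem 3 this amounts to exchanging $g$ and $v$, and in Theorem 4 it preserves the family. In both proofs we may thus assume

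$$0\preceq\Gamma\preceq I,\qquad \operatorname{tr}\Gamma\ge m/2 .$$

In these two proofs, $x$ is a symmetric random vector with $\|x\|\le1$ and $\mathbb Exx^\top=R$. To construct it, choose a vector from an orthonormal eigenbasis of $R$ with probability proportional to its eigenvalue, and multiply it by $\sqrt{\operatorname{tr}R}$ and a random sign.

**Lemma 4.** *Let $\theta\sim\mathcal N(0,\tau^2I_m)$ and $\xi_1,\xi_2,\ldots\sim\mathcal N(0,I_m)$ be independent. Suppose a procedure makes at most $k$ adaptive scalar linear measurements in expectation, and let $\Sigma$ be the final posterior covariance of $\theta$.*

*(a) If each measurement is applied to $\theta$, then $\mathbb E\operatorname{tr}(\Gamma\Sigma)\ge\tau^2(m/2-k)$.*

*(b) If each is applied to one of the vectors $\theta+\xi_s$, then $\mathbb E\operatorname{tr}(\Gamma\Sigma)\ge\tau^2(m/2-\tau^2k)$.*

*Proof.* Condition on the procedure's own randomness. The next measurement and the decision to stop are then determined by the previous answers. By induction, the posterior is the Gaussian distribution obtained by treating the realized measurements as fixed in advance.

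In (a), $\Sigma=\tau^2(I-\Pi)$, where $\Pi$ projects onto the span of the measured directions. In (b), let $\Pi_s$ be the corresponding projection for sample $s$. Then

$$\Sigma=\Big(\tau^{-2}I+\sum_s\Pi_s\Big)^{-1}\succeq\tau^2I-\tau^4\sum_s\Pi_s.$$

In both cases the total rank of the projections is at most the number of measurements. The claims follow from $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\ge m/2$. ∎

**Proof of Theorem 3.** Identify a linear functional with its values on $A_1,\dots,A_m$. The target is $b=\mathbb Eh(g,v)$, and the error is $\|\hat b-b\|_{\mathcal M}$.

For the upper bound, run Algorithm 2 with $\delta=1$ on $\lceil\kappa/\epsilon^2\rceil$ independent pairs and average the outputs. By Lemma 3 with $\rho=0$, the mean squared Euclidean error is at most $\epsilon^2\mathbb E[\|g\|^2\|v\|^2]$. Now apply (4).

For the lower bound, consider an $\epsilon$-accurate procedure with budget $k>0$. Draw $\theta$ as in Lemma 4 with $\tau^2=m/(4k)$. Let the samples be

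$$v_s=x_s,\qquad g_s=A(\theta+\xi_s)x_s,$$

where the $x_s$ are independent copies of $x$. Given $\theta$, the target is $b=\Gamma\theta$, and $\mathbb E[\|g\|^2\|v\|^2\mid\theta]\le\|\theta\|^2+m$. Accuracy therefore gives

$$\mathbb E\|\hat b-\Gamma\theta\|_{\mathcal M}^2\le\epsilon^2(1+\tau^2)m.$$

Reveal all the $x_s$ for free. Every informative probe is then a linear measurement of some $\theta+\xi_s$. Let $\bar\theta$ be the posterior mean. Jensen's inequality and (F2) give $\mathbb E\|A(\theta-\bar\theta)\|_{\rm op}^2\le C\tau^2\omega^2$. Since $\hat b$ is determined by the observations, Lemma 4(b), duality and Cauchy–Schwarz yield

$$\frac{\tau^2m}4\le\mathbb E\operatorname{tr}(\Gamma\Sigma)=\mathbb E\langle\Gamma\theta-\hat b,\theta-\bar\theta\rangle\le C\epsilon\sqrt{(1+\tau^2)m}\;\tau\omega .$$

Thus $m/(m+4k)=\tau^2/(1+\tau^2)\le C\epsilon^2\log(2d)$, which gives the claim. ∎

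**Proof of Theorem 4.** Let $s=1/(32\log(2d))$, draw $\theta\sim\mathcal N(0,(s/m)I_m)$, and use the linear instance $y=A(\theta)x$. Define the Hilbert seminorm $|M|_R^2=\operatorname{tr}(MRM^\top)$, which satisfies $|M|_R\le\|M\|_{\rm op}$. Then

$$\mathcal V(\Lambda)=|\Lambda-A(\theta)|_R^2+|\Lambda|_R^2/N .$$

On the event $\mathcal E=\{\|A(\theta)\|_{\rm op}\le1\}$, Assumption 3 holds with $G=1$ and $\mathcal V(A(\theta))\le1/N$. The required distribution is the prior conditioned on $\mathcal E$.

We first work under the unconditioned prior and reveal all features for free. Every informative probe is a linear measurement of $\theta$. Put $M=\hat\Lambda/\max\{1,|\hat\Lambda|_R\}$. No estimator has smaller squared error than the posterior mean, so Lemma 4(a) gives

$$\mathbb E|M-A(\theta)|_R^2\ge\mathbb E\operatorname{tr}(\Gamma\Sigma)\ge s/4 .$$

Outside $\mathcal E$, we have $|M-A(\theta)|_R\le2\|A(\theta)\|_{\rm op}$. Integrating (F2) gives

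$$4\,\mathbb E\big[\|A(\theta)\|_{\rm op}^2\mathbf 1_{\mathcal E^c}\big]\le8d(1+2s)e^{-1/(2s)}\le8(2d)^{-15}\le s/8 .$$

On $\mathcal E$, projecting $\hat\Lambda$ onto the unit ball of $|\cdot|_R$ does not increase its distance to $A(\theta)$. Hence $\mathcal V(\hat\Lambda)\ge|M-A(\theta)|_R^2$ there, and

$$\mathbb E[\mathcal V(\hat\Lambda)\mid\mathcal E]\ge\mathbb E[\mathcal V(\hat\Lambda)\mathbf 1_{\mathcal E}]\ge s/8. \qquad∎$$

The proof of Theorem 5 uses a family for which no small set of probe directions captures much of the total correlation.

**Lemma 5.** *Let $m\ge2$ and $d=m^3$. There are $M_1,\dots,M_m\in\mathbb R^{d\times d}$ such that, with $M(\theta)=\sum_i\theta_iM_i$:*

*(a) $\sum_i\|U^\top M_iV\|_F^2\le100k$ for all $1\le k\le m^2$ and all $U,V\in\mathbb R^{d\times k}$ of operator norm at most one;*

*(b) $\|M(\theta)\|_{\rm op}\le10\|\theta\|$ and $\|M(\theta)\|_F^2\ge d\|\theta\|^2/4$ for all $\theta$.*

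*Proof.* Take independent $\mathcal N(0,1/d)$ entries. For fixed $U,V$, the norm of $(U^\top M_iV)_{i\le m}$ has second moment at most $mk^2/d\le k$. It is a $d^{-1/2}$-Lipschitz function of the underlying standard Gaussians. By Gaussian concentration, it exceeds $5\sqrt k$ with probability at most $e^{-8dk}$.

The operator-norm unit ball of $\mathbb R^{d\times k}$ has a $1/4$-net of size at most $9^{dk}$. By bilinearity, the supremum over $U,V$ is at most twice the maximum over pairs from the net. So (a) fails with probability at most $\sum_{k\ge1}e^{-3dk}<1/2$. The case $k=1$ gives the first part of (b).

The least singular value of a $p\times m$ standard Gaussian matrix, $p\ge m$, is at least $\sqrt p-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $p=d^2$ and $u=d/4$. Since $\sqrt m\le d/4$, the second part of (b) fails with probability at most $e^{-2}$. All the properties therefore hold together with positive probability. ∎

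**Proof of Theorem 5.** Let $\mathcal M$ be the span of the matrices in Lemma 5. Draw $\theta$ uniformly from $\{\pm s\}^m$, where $s=1/(20\sqrt m)$, so that $\|M(\theta)\|_{\rm op}\le1/2$. Use the linear instance

$$\begin{pmatrix}y\\x\end{pmatrix}\sim\mathcal N\left(0,\ \frac1d\begin{pmatrix}I&M(\theta)\\M(\theta)^\top&I\end{pmatrix}\right).$$

Its variance function is

$$\mathcal V(\Lambda)=1-\frac{\|M(\theta)\|_F^2}d+\frac{\|\Lambda-M(\theta)\|_F^2}d+\frac{\|\Lambda\|_F^2}{dN}.$$

In particular, $\mathcal V(0)=1$, and comparison with $M(\theta)$ gives

$$\mathcal V(\hat\Lambda)-\min_{\mathcal M_1}\mathcal V\ge\frac{\|\hat\Lambda-M(\theta)\|_F^2}d-\frac1N. \tag{9}$$

*Information in one minibatch.* Suppose first that the procedure never makes more than $m^2/4$ probes. Reveal the unlabeled examples, whose law does not depend on $\theta$. Given the past, $k$ probes of one minibatch reveal at most $\sqrt d\,(U^\top y,V^\top x)$. Here $U$ and $V$ are fixed and each has at most $k$ orthonormal columns. This vector is centered Gaussian, with covariance at least $I/2$ and off-diagonal block $U^\top M(\theta)V$.

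For covariances $\Sigma_1,\Sigma_2\succeq I/2$,

$$\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_2)\big)\le\|\Sigma_1-\Sigma_2\|_F^2.$$

Indeed, the left side is half the Bregman divergence of $-\log\det$, whose Hessian is at most $4$ on this set. Flipping $\theta_i$ therefore contributes divergence at most $8s^2\|U^\top M_iV\|_F^2$. By Lemma 5(a), after padding $U,V$ with zero columns, these contributions sum over $i$ to at most $800s^2k=2k/m$.

*Recovering the signs.* Let $P_\theta$ be the law of the transcript, and let $\theta^{(i)}$ be $\theta$ with its $i$th sign flipped. The chain rule gives

$$\frac1m\sum_i\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})\le\frac12\qquad\text{for every }\theta.$$

By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$. Testing two equally likely hypotheses at distance $\mathrm{TV}$ has error probability at least $(1-\mathrm{TV})/2$. So, as in Assouad's lemma, every estimate of $\theta$ has at least $m/4$ wrong signs in expectation.

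A procedure with budget $m^2/32$ exceeds $m^2/4$ probes with probability at most $1/8$. Comparing it with the version stopped at that limit shows that it has at least $m/8$ wrong signs in expectation.

Let $\hat\theta\in\{\pm s\}^m$ minimize $\|\hat\Lambda-M(\hat\theta)\|_F$. The triangle inequality and Lemma 5(b) give

$$\frac{\mathbb E\|\hat\Lambda-M(\theta)\|_F^2}d\ge\frac{\mathbb E\|M(\hat\theta-\theta)\|_F^2}{4d}\ge\frac1{16}\cdot4s^2\cdot\frac m8=\frac1{12800}.$$

With (9), this proves the lower bound.

*Two rounds.* With exact probes, the proof of (2) uses $G$ only through (8). Given the past, $(r_t,\mathbf d_t)$ is centered and jointly Gaussian, and $\mathbb E\|\mathbf d_t\|^2\le2$. Isserlis's formula gives

$$\mathbb E_{t-1}\big[\|r_t\|^2\|\mathbf d_t\|^2\big]\le3\,\mathbb E_{t-1}\|r_t\|^2\;\mathbb E_{t-1}\|\mathbf d_t\|^2\le6\,\mathbb E_{t-1}\|r_t\|^2.$$

So (2) holds with $G=2$ and $B=1$. By convexity, $\bar\Lambda=\frac1T\sum_t\Lambda_t$ satisfies

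$$\mathbb E\mathcal V(\bar\Lambda)\le\min_{\mathcal M_1}\mathcal V+\delta+K/T.$$

Taking $T=\lceil K/\delta\rceil$ gives excess variance at most $2\delta$, with at most $3T=O(m\log^3(2m)/\delta^3)$ probes in expectation. ∎
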